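\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{Differentially Private Formation Control:\\ A Hierarchical Error Bound and Global Guarantees for Co-Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hawkins and Hale bounded the steady-state error of private formation control using algebraic connectivity, and they co-designed edge weights and privacy parameters by finding stationary points of a program built on that bound. For the same protocol with a small stepsize, this paper gives a bound based on a hierarchy of clusters, together with a converse over all designs. Suppose that no agent can be linked to more than half of the $N$ agents, that the agents have comparable privacy specifications, and that the total privacy budget does not exceed any agent's individual limit. Then a convex program yields a design whose true error is within $O(\log^9N)$ of the global optimum. It meets all privacy and weight constraints exactly, and any connectivity target up to the same factor. In this regime the earlier bound is too large by a factor of nearly $N$ on square grids, even at its minimizer. For arbitrary budgets and equal individual limits, we obtain the factor $O(\sqrt N\log^{9/2}N)$. We also show that the earlier program is convex after a change of variables.
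\end{abstract}

\section{Introduction}
Agents that hold a formation must keep telling their neighbors where they are, and these messages can expose what they are doing. Differential privacy~\cite{dwork}, in its form for trajectories~\cite{leny}, limits this exposure by adding noise to each message. The harm done by one agent's noise depends on the weights of the network through which it spreads. Weights and privacy parameters should therefore be chosen together.

Hawkins and Hale~\cite{hh}, building on~\cite{hh0}, posed this co-design problem. Their main result~\cite[Theorem~2]{hh} bounds the steady-state error in terms of the privacy parameters $\epsilon_i$, the edge weights, and the algebraic connectivity $\lambda_2$. They use the bound as a constraint, obtain a biconvex program~\cite[Theorem~3]{hh}, and compute stationary points. This leaves open how small the error of a co-designed network can be, and whether one can compute a design that comes close.

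Much is known when either the weights or the noise levels are fixed. The error of a given noisy consensus network has exact expressions~\cite{xbk,jo}, and its dependence on dimension, degrees and distances is studied in~\cite{bamieh,yas}. For fixed noise, optimal weights can be found by convex optimization~\cite{xbk,gbs}. For a given network, the best privacy level under an accuracy requirement is derived in~\cite{ren}. Weights and noise are optimized in alternation for private mean estimation in~\cite{saha}. We know of no earlier result that compares a computed design with the joint optimum for the protocol of~\cite{hh}.

We measure the total privacy loss by $\sum_i\epsilon_i^2$, as in~\cite{hh}, and give it a budget $\cE$. We call the budget \emph{small} if $\sqrt{\cE}$ is at most every agent's limit $\epsilon_i^{max}$. We call agents \emph{comparable} if the constants that calibrate their noise agree up to a constant factor. Under the stepsize condition in Assumption~\ref{as:basic}, our contributions are the following:
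\begin{itemize}
\item A new error bound (Theorem~\ref{thm:upper}) and, for graphs of maximum degree at most $N/2$, a converse (Theorem~\ref{thm:converse}). For comparable agents and a small budget, they determine the optimal error up to $O(\log^9N)$, with any connectivity target relaxed by that factor.
\item In the same regime, a closed form for the optimal error in terms of ball volumes, up to logarithmic factors, when degrees are bounded and process noise is uniform (Theorem~\ref{thm:geo}). On square grids it is smaller than the bound of~\cite{hh} by a factor $\Omega(N)$.
\item An exact convex reformulation of the program of~\cite{hh}, for all graphs and agents (Theorem~\ref{thm:convex}).
\item A co-design method with a global guarantee for the true error (Theorem~\ref{thm:codesign}). With the same degree condition and relaxation, and comparable agents, its factor is $O(\log^9N)$ for small budgets. If the limits $\epsilon_i^{max}$ are equal, it is $O(\sqrt N\log^{9/2}N)$ for every budget.
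\end{itemize}
The approximation factors are asymptotic, and we have not optimized their constants or exponents.

The central difficulty is that, once the privacy parameters are optimized, each agent contributes a term that scales like the square root of the weights. Such economies of scale also occur in buy-at-bulk network design~\cite{aa,gp,sbi}, from which we take the idea of routing along one fixed hierarchy; see~\cite{tovar} for concave costs in resistor networks. Here, however, an agent's term depends on the whole network, and cancellation can make it very small. We control these terms with a variant of the cutset argument of Nash-Williams~\cite{nw}. We also use greedy covering~\cite{chvatal}, ball growing~\cite{ap,ls}, and path bounds for eigenvalues~\cite{ds}.

Section~\ref{sec:back} collects background and Section~\ref{sec:prob} states the problem. Section~\ref{sec:perf} gives the error bounds, Section~\ref{sec:codesign} applies them to co-design, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:concl} concludes. Longer proofs are in the appendices.

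\emph{Notation:} The vectors $u_1,\dots,u_N$ are the standard basis of $\mathbb R^N$, $\one$ is their sum, and $\Pi=I-\frac1N\one\one^T$. The mean of the entries of $\phi\in\mathbb R^N$ is $\bar\phi$. We set $\Lambda=\lceil\log_2N\rceil$ and $q=13\Lambda$.

\section{Background and Preliminaries}\label{sec:back}

\subsection{Graph Theory Background}
The available links form a simple undirected graph $\cG_0$ on $V=\{1,\dots,N\}$ with maximum degree $D$. Distances and the neighborhoods $N_i$ always refer to $\cG_0$. A \emph{weighting} $w$ assigns $w_{ij}=w_{ji}\ge0$ to the edges of $\cG_0$, and zero to other pairs, so that the edges of positive weight connect $V$. Its adjacency matrix $A$ has columns $a_i$, its weighted degrees are $d_i=\sum_jw_{ij}$, its total weight is $W=\frac12\sum_id_i$, and its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

We call $\phi^TL\phi=\sum_{i<j}w_{ij}(\phi_i-\phi_j)^2$ the \emph{energy} of $\phi$. With $L^\dagger$ the pseudoinverse, define the seminorm
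\begin{equation}\label{eq:dual}
\|\mu\|_w=(\mu^TL^\dagger\mu)^{1/2}=\max_{\phi\text{ nonconstant}}\frac{|\mu^T(\phi-\bar\phi\one)|}{(\phi^TL\phi)^{1/2}}.
\end{equation}
The energy is at most $2\sum_jd_j\phi_j^2$, so the choice $\phi_j=(\mu_j-\bar\mu)/d_j$ gives
\begin{equation}\label{eq:diag}
\|\mu\|_w^2\ge\frac12\sum_j\frac{(\mu_j-\bar\mu)^2}{d_j}.
\end{equation}
Since $L\succeq\lambda_2\Pi$ and $\mathrm{Tr}(L)=2W$, we also have
\begin{equation}\label{eq:eig}
\lambda_2\le2\min_jd_j\le4W/N,\qquad\lambda_N\le2W.
\end{equation}

\subsection{Differential Privacy Background}
Two trajectories of agent $i$ are adjacent if their $\ell_2$ distance is at most $b_i>0$. A mechanism $\mathcal M$ is $(\epsilon_i,\delta_i)$-differentially private if $\mathbb P[\mathcal M(x_i)\in\mathcal S]\le e^{\epsilon_i}\mathbb P[\mathcal M(x_i')\in\mathcal S]+\delta_i$ for all adjacent $x_i,x_i'$ and all measurable $\mathcal S$. We fix $\delta_i\in(0,\frac12)$ and let $K_i>0$ be the value that a standard Gaussian exceeds with probability $\delta_i$.

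\begin{lemma}[Gaussian Mechanism~\cite{leny}]\label{lem:gauss}
Releasing $\tilde x_i(k)=x_i(k)+v_i(k)$, with independent $v_i(k)\sim\mathcal N(0,\sigma_i^2I_d)$ and
\[
\sigma_i=\frac{b_i}{2\epsilon_i}\Big(K_i+\sqrt{K_i^2+2\epsilon_i}\Big),
\]
is $(\epsilon_i,\delta_i)$-differentially private.
\end{lemma}

We always use this calibration. For $0<\epsilon_i\le\epsilon_i^{max}$ it gives $c_-\le\epsilon_i\sigma_i\le c_+$, where
\[
c_-=\min_ib_iK_i,\qquad c_+=\max_i\frac{b_i}2\Big(K_i+\sqrt{K_i^2+2\epsilon_i^{max}}\Big).
\]
Set $\chi=c_+/c_-$. Agents are comparable when $\chi=O(1)$. For example, if the $b_i$ are equal, $\delta_i=0.05$ and $\epsilon_i^{max}\le1$, then $\chi<1.2$.

\section{Problem Formulation}\label{sec:prob}

\subsection{Private Formation Control}
Agent $i$ has state $x_i(k)\in\mathbb R^d$, and the desired offsets are $\Delta_{ij}=x_j^\circ-x_i^\circ$ for some points $x_i^\circ$. We study the protocol analyzed in~\cite[Lemma~2]{hh},
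\begin{equation}\label{eq:protocol}
x_i(k+1)=x_i(k)+\gamma\sum_{j\in N_i}w_{ij}\big(\tilde x_j(k)-x_i(k)-\Delta_{ij}\big)+n_i(k).
\end{equation}
Here $\gamma>0$ is a stepsize, $n_i(k)\sim\mathcal N(0,s_i^2I_d)$ is process noise, and all noises are independent. Let $e(k)\in\mathbb R^N$ be obtained by collecting one coordinate of each $x_i(k)-x_i^\circ$ and applying $\Pi$. The steady-state error is $e_{ss}=\frac dN\lim_{k\to\infty}\mathbb E\|e(k)\|_2^2$.

\subsection{Problem Statement}
A \emph{design} is a weighting together with positive privacy parameters. Given budgets $\cE,B>0$ and a connectivity target $y\ge0$, it is \emph{feasible} if
\begin{equation}\label{eq:feas}
\sum_i\epsilon_i^2\le\cE,\qquad\epsilon_i\le\epsilon_i^{max}\text{ for all }i,\qquad W\le B,\qquad\lambda_2\ge y.
\end{equation}
The objective in~\cite{hh} is $\sum_i\epsilon_i^2-\lambda_2$, and \eqref{eq:feas} gives each of its two terms a target. Write $\cE_-=\min_i(\epsilon_i^{max})^2$, $\cE_+=\sum_i(\epsilon_i^{max})^2$ and $\cE'=\min\{\cE,\cE_-\}$. The budget is small when $\cE\le\cE_-$. The designs reported in~\cite[Example~1]{hh} lie in this regime.

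\begin{assumption}\label{as:basic}
The graph $\cG_0$ is connected, $N\ge4$, some $s_i$ is positive, and $2\gamma B\le1$.
\end{assumption}

Assumption~\ref{as:basic} is in force throughout. By~\eqref{eq:eig}, it gives $\gamma\lambda_N\le1$ whenever $W\le B$. The next assumption is used only where it is cited.

\begin{assumption}\label{as:deg}
The maximum degree of $\cG_0$ satisfies $D\le N/2$.
\end{assumption}

\begin{problem}\label{prob:main}
Let $e^\star$ be the infimum of $e_{ss}$ over feasible designs.
\begin{enumerate}
\item[i.] Bound $e_{ss}$ by an expression that can be minimized globally.
\item[ii.] Show that no feasible design has error much below that minimum.
\item[iii.] Compute a design whose error is provably close to $e^\star$.
\end{enumerate}
\end{problem}

\section{Performance of Differentially Private Formation Control}\label{sec:perf}
This section addresses Problems~\ref{prob:main}.i and~\ref{prob:main}.ii. We first eliminate the privacy parameters and then bound what remains.

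\subsection{Connections with Effective Resistance}
For a weighting $w$, define
\[
f_i=\|a_i\|_w,\qquad F=\sum_if_i,\qquad T=\sum_is_i^2\|u_i\|_w^2 .
\]
Each $f_i$ is positive because $a_i$ is not constant. The next formula is a standard calculation; compare~\cite{xbk,jo} and~\cite[Theorem~1]{hh}.

\begin{lemma}\label{lem:exact}
Let $W\le B$ and $\Gamma=(L(2I-\gamma L))^\dagger$. Then
$e_{ss}=\frac dN\sum_i\big(\gamma\sigma_i^2a_i^T\Gamma a_i+\gamma^{-1}s_i^2\Gamma_{ii}\big)$.
In particular, $\frac d{2N}J\le e_{ss}\le\frac dNJ$, where $J=\gamma\sum_i\sigma_i^2f_i^2+T/\gamma$.
\end{lemma}
\begin{proof}
By~\eqref{eq:protocol}, $e(k+1)=(I-\gamma L)e(k)+\Pi z(k)$, where the $z(k)$ are independent and centered with covariance $\sum_i(\gamma^2\sigma_i^2a_ia_i^T+s_i^2u_iu_i^T)$. The formula follows from $\sum_{k\ge0}\Pi(I-\gamma L)^{2k}=\Gamma/\gamma$. The inequalities follow from $\frac12L^\dagger\preceq\Gamma\preceq L^\dagger$.
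\end{proof}

Using $\Gamma\preceq\Pi/(\lambda_2(2-\gamma\lambda_2))$ instead gives the bound of Hawkins and Hale,
\begin{equation}\label{eq:hh}
e_{ss}\le e_{\rm HH}:=\frac dN\cdot\frac{\gamma\sum_i\sigma_i^2\|\Pi a_i\|_2^2+\frac{N-1}{N\gamma}\sum_is_i^2}{\lambda_2(2-\gamma\lambda_2)}.
\end{equation}
It treats all noise as if it entered the slowest mode.

\begin{remark}\label{rem:print}
The statement of~\cite[Theorem~2]{hh} has $\sigma_i$ in place of $\sigma_i^2$ and omits $d$ on the second sum. The form~\eqref{eq:hh} is the one that its proof yields.
\end{remark}

\begin{lemma}\label{lem:alloc}
Let $W\le B$. Every choice of privacy parameters with $\sum_i\epsilon_i^2\le\cE$ gives
\[
e_{ss}\ge\frac d{2N}\Big(\frac{\gamma c_-^2F^2}{\cE}+\frac T\gamma\Big).
\]
The choice $\epsilon_i^2=\cE'f_i/F$ satisfies both privacy constraints in~\eqref{eq:feas} and gives
$e_{ss}\le\frac dN\big(\gamma c_+^2F^2/\cE'+T/\gamma\big)$.
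\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $\sum_if_i^2/\epsilon_i^2\ge F^2/\sum_i\epsilon_i^2$, with equality for the stated choice. That choice has $\epsilon_j^2\le\sum_i\epsilon_i^2=\cE'$ for every $j$. Now apply Lemma~\ref{lem:exact}.
\end{proof}

\subsection{A Hierarchy of Clusters}
We need weights that make $F$, $T$ and $W$ small and $\lambda_2$ large. They will be supported on paths that depend only on $\cG_0$ and the $s_i$. Let $\hat s_j^2=\max\{s_j^2,\max_is_i^2/N^2\}$.

\begin{lemma}\label{lem:hier}
One can construct in polynomial time partitions $\cP_0,\dots,\cP_\Lambda$ of $V$, each refining the next, and a center $z_C\in V$ for each part $C$, with the following properties.
\begin{enumerate}
\item[(a)] Each $S\in\cP_0$ is contained in $N_{z_S}$, and $\hat s_j^2$ varies by at most a factor $2$ on $S$. If $m_j$ is the size of the part of $\cP_0$ containing $j$, then $\sum_{j\in N_i}1/m_j\le H:=(2\Lambda+1)(\Lambda+1)$ for all $i$.
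\item[(b)] If $C\in\cP_k$, then all nodes of $C$ and all centers of its children are within distance $q^k$ of $z_C$.
\item[(c)] For $k\ge1$, the partition $\cP_k$ splits into at most $\Lambda+1$ \emph{groups}, and distinct parts in one group are at distance greater than $10q^{k-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hier}.
\end{proof}

Parts at different levels are regarded as distinct, even if they are equal as sets. We write $C'\ge C$ if $C'$ is $C$ or an ancestor of $C$. The parts at level $0$ are \emph{stars}, and the others are \emph{clusters}. For a cluster $C$ at level $k$, let $C^+$ be the set of nodes within distance $5q^{k-1}$ of $C$. These sets are disjoint within each group. The cluster is \emph{light} if $|C^+|\le N/2$ and \emph{heavy} otherwise. Parents of heavy clusters are heavy, and so are all clusters at level $\Lambda$.

Let the root $o$ be the center of a heavy cluster $C_0$ of lowest level. A \emph{cell} is a star or a light cluster, so each node lies in at most $\Lambda$ cells. For a cell $C$ at level $k$, let $P_C$ be a shortest path from $z_C$ to the center of its parent if the parent is light, and to $o$ otherwise. This path has at most
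\[
\ell_C:=4q^{k+1}
\]
edges. Indeed, if the parent $C'$ is heavy, then $C'^+$ meets $C_0^+$, so $z_C$ is within distance $q^{k+1}+2(q^{k+1}+5q^k)\le\ell_C$ of $o$.

\subsection{Analytical Bound}
Give each cell a conductance $g_C>0$, and build a weighting $w(g)$ by adding the following contributions. Each cell $C$ adds $\ell_Cg_C$ to every edge of $P_C$. Each star $S$ also adds $g_S/|S|$ to the edge $(j,z_S)$ for every $j\in S$. With sums over $C$ and $C'$ running over cells, and sums over $S$ running over stars, define
\begin{gather*}
R_C=\sum_{C'\ge C}\frac1{g_{C'}},\qquad R_o=\sum_C\frac{|C|^2}{N^2g_C},\qquad
\hat W=2\sum_C\ell_C^2g_C,\qquad\hat\lambda=\frac1{\Lambda+1}\min_C\frac{g_C}{|C|},\\
\hat F=4\sum_C\ell_C^2g_C\sqrt{R_C+R_o},\qquad
\hat T=4\sum_S\sum_{j\in S}s_j^2\Big(\frac{|S|}{g_S}+R_S+R_o\Big).
\end{gather*}

\begin{theorem}\label{thm:upper}
For every $g$, the weighting $w(g)$ has $W\le\hat W$, $F\le\hat F$, $T\le\hat T$ and $\lambda_2\ge\hat\lambda$. If $\hat W\le B$, then with $\epsilon_i^2=\cE'f_i/F$,
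\begin{equation}\label{eq:new}
e_{ss}\le\hat e(g):=\frac dN\Big(\frac{\gamma c_+^2\hat F^2}{\cE'}+\frac{\hat T}\gamma\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Our main result is that little is lost either by restricting to the weightings $w(g)$ or by using these estimates.

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{as:deg} hold. There is an absolute constant $c_0\ge1$ such that the following holds with $\alpha=c_0\Lambda^9$. For every weighting $w$ of $\cG_0$, with associated values $W,F,T,\lambda_2$, there is a $g$ with
\[
\hat W\le W,\qquad\hat F^2\le\alpha F^2,\qquad\hat T\le\alpha T,\qquad\hat\lambda\ge\lambda_2/\alpha .
\]
Consequently, if a feasible design exists, then
\begin{equation}\label{eq:tight}
\inf\{\hat e(g):\hat W\le B,\ \hat\lambda\ge y/\alpha\}\le2\alpha\chi^2\max\{1,\cE/\cE_-\}\,e^\star .
\end{equation}
\end{theorem}
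\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

We call a design \emph{nearly feasible} if it satisfies~\eqref{eq:feas} with $y/(2\alpha)$ in place of $y$. When $y=0$, this is the same as feasible.

\subsection{A Closed Form}
For bounded degrees, the hierarchy can be removed from the bound. Let $\vol_j(r)$ be the number of nodes within distance $r$ of $j$, and let $h_j$ be the least integer with $\vol_j(h_j)>N/2$. With $r$ ranging over integers, define
\[
M(a,p)=\sum_j\max_{1\le r\le h_j}\frac{r^a}{\vol_j(r)^{1-p}},
\]
and set $M_1=M(\frac43,\frac13)$, $M_2=M(1,\frac12)$ and $M_3=M(2,\frac12)$.

\begin{theorem}\label{thm:geo}
Let Assumption~\ref{as:deg} hold, let $s_i=s$ for all $i$, and define
\[
e_{\rm geo}=\frac dN\Big(\frac{c_-s}{\sqrt{\cE}}M_1^{3/2}+\frac{s^2}{\gamma B}M_2^2+\frac{\gamma c_-^2y}{\cE}M_3^2\Big).
\]
There is a factor $\kappa=(D\Lambda)^{O(1)}$ such that every feasible design has $e_{ss}\ge e_{\rm geo}/\kappa$. If a feasible design exists and $\cE\le\cE_-$, then some nearly feasible design has $e_{ss}\le\kappa\chi^2e_{\rm geo}$.
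\end{theorem}
\begin{proof}
See Appendix~\ref{app:geo}.
\end{proof}

The first term reflects the conflict between rejecting process noise and amplifying privacy noise. The second is the cost of limited edge weight, and the third is the cost of demanding fast convergence.

\section{Privacy and Network Co-design}\label{sec:codesign}
We now address Problem~\ref{prob:main}.iii, beginning with the program of Hawkins and Hale.

\subsection{Convex Co-Design with the Spectral Bound}
Given an error requirement $e_R$, the program~\cite[Problem~2]{hh} minimizes $\sum_i\epsilon_i^2-\lambda_2$ subject to $e_{\rm HH}\le e_R$, $\epsilon_i\le\epsilon_i^{max}$ and $W\le B$. We rewrite it using inverse variances, a substitution that is familiar in noise allocation; see, e.g.,~\cite{fmn}.

\begin{theorem}\label{thm:convex}
With $\tau_i=b_i^2/\sigma_i^2$, this program is equivalent to the jointly convex program
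\begin{align*}
\min_{w\ge0,\ \tau>0,\ \zeta\ge0}\quad&\sum_i\Big(K_i^2\tau_i+K_i\tau_i^{3/2}+\frac{\tau_i^2}4\Big)-\zeta\\
\textnormal{subject to}\quad&\gamma\sum_i\frac{b_i^2\|\Pi a_i\|_2^2}{\tau_i}+\frac{N-1}{N\gamma}\sum_is_i^2\le\frac{Ne_R}d\,\zeta(2-\gamma\zeta),\\
&L\succeq\zeta\Pi,\qquad W\le B,\qquad\tau_i\le\Big(\sqrt{K_i^2+2\epsilon_i^{max}}-K_i\Big)^2.
\end{align*}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:gauss} gives $\sqrt{\tau_i}=\sqrt{K_i^2+2\epsilon_i}-K_i$, that is, $\epsilon_i=K_i\sqrt{\tau_i}+\tau_i/2$. Its square is the $i$th summand of the objective, which is convex. The matrix inequality says that $\zeta\le\lambda_2$. Since $\lambda_2\le1/\gamma$, raising $\zeta$ to $\lambda_2$ preserves the constraints and does not increase the objective. This proves equivalence. Finally, $a_i$ and $L$ are linear in $w$, the map $(\mu,\tau)\mapsto\|\mu\|_2^2/\tau$ is convex, and $\zeta(2-\gamma\zeta)$ is concave.
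\end{proof}

The same proof covers the printed bound in Remark~\ref{rem:print}. The function $\|\mu\|_2^2/\tau$ is nonincreasing in $\tau$, so it stays convex when $\tau$ is replaced by the concave function $\sqrt\tau$.

\subsection{Co-Design for the True Error}
Theorem~\ref{thm:convex} finds the global optimum for $e_{\rm HH}$, but it cannot remove the slack in~\eqref{eq:hh}. To compete with $e^\star$, we use the new bound.

\begin{problem}[Implemented Co-design]\label{prob:impl}
Solve each program below to within a factor $2$, and return the design with the smaller value of $e_{ss}$.
\begin{enumerate}
\item[i.] Minimize $\hat e(g)$ subject to $\hat W\le B$ and $\hat\lambda\ge y/(2\alpha)$. Use $w(g)$ and $\epsilon_i^2=\cE'f_i/F$.
\item[ii.] Fix $\epsilon_i=t\epsilon_i^{max}$, where $t=\min\{1,\sqrt{\cE/\cE_+}\}$. Minimize $J$ over $w$ subject to $W\le B$ and $\lambda_2\ge y/(2\alpha)$.
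\end{enumerate}
\end{problem}

The second program designs weights for fixed noise, in the manner of~\cite{xbk,gbs}. It handles large budgets.

\begin{theorem}\label{thm:codesign}
Let Assumption~\ref{as:deg} hold and suppose that a feasible design exists. Problem~\ref{prob:impl} consists of a geometric program and a semidefinite program, both of size polynomial in $N$. It returns a nearly feasible design with
\[
\frac{e_{ss}}{e^\star}\le4\min\Big\{\alpha\chi^2\max\Big\{1,\frac{\cE}{\cE_-}\Big\},\ \max\Big\{1,\frac{\cE_+}{\cE}\Big\}\Big\}.
\]
For $\chi=O(1)$, this ratio is $O(\log^9N)$ if $\cE\le\cE_-$. For $\chi=O(1)$ and equal limits $\epsilon_i^{max}$, it is $O(\sqrt N\log^{9/2}N)$ for every $\cE$.
\end{theorem}
\begin{proof}
The functions $\hat e$ and $\hat W$ are built from monomials in $g$ by sums, products and positive powers. The constraint on $\hat\lambda$ is a lower bound on each $g_C$. The first program is thus a generalized geometric program, which is convex in $\log g$~\cite{gptut}. Theorem~\ref{thm:upper} and~\eqref{eq:tight} give near feasibility and the first ratio.

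The second program is semidefinite, because $\|\mu\|_w^2\le\omega$ is equivalent to
\[
\begin{pmatrix}L+\one\one^T/N&\Pi\mu\\\mu^T\Pi&\omega\end{pmatrix}\succeq0,
\]
which is linear in $(w,\omega)$ for $\mu=a_i$ and $\mu=u_i$. For $\mu=u_i$ it also forces connectedness. Since $\sigma_i$ decreases and $\epsilon_i\sigma_i$ increases with $\epsilon_i$, the variances in this program are at most $t^{-2}$ times those of any feasible design. Using that design's weights and Lemma~\ref{lem:exact} gives the second ratio.

Finally, equal limits give $\cE_+=N\cE_-$. For $\cE_-\le\cE\le\cE_+$, the smaller of the two ratios is at most their geometric mean $4\chi\sqrt{\alpha N}$. Outside this range it is at most $4\alpha\chi^2$.
\end{proof}

\section{Examples}\label{sec:ex}
We evaluate the bounds on grids of large side $n$, with $s_i=s$, $\chi=O(1)$ and $\cE\le\cE_-$. The first coordinate of the grid has energy at most $W$ and variance $\Theta(n^2)$. Hence every weighting satisfies
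\begin{equation}\label{eq:grid}
W=\Omega(\lambda_2Nn^2).
\end{equation}

\emph{Example 1: (Comparing the two bounds)} On the square grid, $\vol_j(r)=\Theta(r^2)$ for $1\le r\le h_j=\Theta(n)$. Thus $M_1$ and $M_2$ are $\Theta(N)$, $M_3=\Theta(N^{3/2})$, and
\[
e_{\rm geo}=\frac dN\,\Theta\Big(\frac{c_-sN^{3/2}}{\sqrt{\cE}}+\frac{s^2N^2}{\gamma B}+\frac{\gamma c_-^2yN^3}{\cE}\Big).
\]
On the other hand, $\|\Pi a_i\|_2^2\ge d_i^2/8$. Cauchy--Schwarz and~\eqref{eq:grid} show that every feasible design has
\[
e_{\rm HH}=\frac dN\,\Omega\Big(\frac{\gamma c_-^2\lambda_2N^4}{\cE}+\frac{s^2N}{\gamma\lambda_2}\Big),\qquad y\le\lambda_2=O(B/N^2).
\]
The inequality of arithmetic and geometric means and the two limits on $\lambda_2$ give $e_{\rm HH}=\Omega(N)\,e_{\rm geo}$. The new bound therefore improves on the minimum of~\eqref{eq:hh} by a factor $N/\log^{O(1)}N$.\hfill$\triangle$

\emph{Example 2: (Unequal privacy parameters are needed)} On the cubic grid, $M_3=\Theta(N^{7/6})$. For $y>0$ and sufficiently small $s$, this gives $e_{\rm geo}=\Theta(d\gamma c_-^2yN^{4/3}/\cE)$.

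Now consider any nearly feasible design whose $\epsilon_i$ are all equal, so that $\sigma_i^2\ge c_-^2N/\cE$. The indicator of $N_i$ in~\eqref{eq:dual} gives $f_i^2\ge d_i^2/(4\sum_{j\in N_i}d_j)$, and Cauchy--Schwarz gives $\sum_if_i^2\ge W/(2D)$. By~\eqref{eq:grid} and Lemma~\ref{lem:exact}, $e_{ss}=\Omega(d\gamma c_-^2yN^{5/3}/(\alpha\cE))$. Optimizing the weights alone thus loses a factor $N^{1/3}/\log^{O(1)}N$ in the true error, even for identical agents.\hfill$\triangle$

\section{Conclusions}\label{sec:concl}
We have given an error bound for private formation control that can be minimized by convex optimization. For degrees at most $N/2$, comparable agents and small privacy budgets, its minimum is within a polylogarithmic factor of the best true error, with the connectivity target relaxed by such a factor. We have not obtained a polylogarithmic factor for all budgets, for very unequal agents, or for denser graphs. It also remains open whether the logarithms and the relaxation can be removed.

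\appendix
\section{Proofs of Supporting Lemmas}

\subsection{Proof of Lemma~\ref{lem:hier}}\label{app:hier}
Split $V$ into at most $2\Lambda+1$ classes on which $\hat s_j^2$ varies by at most a factor $2$. For each class, repeatedly choose a node $z\in V$ with the most unassigned neighbors in that class, and make these neighbors a star with center $z$. List the members of one class in $N_i$ in order of assignment. The $t$th from last has $m_j\ge t$, because $i$ was an available choice when it was assigned. The class therefore contributes at most $1+\ln N$ to $\sum_{j\in N_i}1/m_j$. This proves (a), and (b) for $k=0$.

Given $\cP_{k-1}$, we form $\cP_k$ in rounds. At the start of a round, all parts of $\cP_{k-1}$ that have not yet been merged are available. Choose an available part, with center $z$, and let $\nu_t$ count the available parts whose centers are within distance $12tq^{k-1}$ of $z$. Take the least $t\ge0$ with $\nu_{t+1}\le2\nu_t$. Then $2^t\le\nu_t\le N$, so $t\le\Lambda$. Merge these $\nu_t$ parts into a cluster with center $z$, and make all $\nu_{t+1}$ parts unavailable for this round. Repeat until no part is available.

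Each round merges at least half of the remaining parts, so there are at most $\Lambda+1$ rounds. The clusters from one round form a group. Centers of children of distinct clusters in a group are more than $12q^{k-1}$ apart, which gives (c) by (b) at level $k-1$. Property (b) at level $k$ follows from $12\Lambda q^{k-1}+q^{k-1}\le q^k$.\hfill$\qed$

\subsection{Estimates for an Arbitrary Weighting}
Fix a weighting $w$ and set $\theta_j=f_j^2/d_j^2$. The following two lemmas are used in the proof of Theorem~\ref{thm:converse}.

\begin{lemma}\label{lem:node}
We have $\|u_j\|_w^2\ge\theta_j+1/(2d_j)$. Under Assumption~\ref{as:deg}, also $\theta_j\ge1/(4W)$ and $F\ge\sqrt W$.
\end{lemma}
\begin{proof}
Expanding $a_j=d_ju_j-Lu_j$ gives $f_j^2=d_j^2\|u_j\|_w^2-d_j(1-2/N)$, which proves the first claim since $N\ge4$. Under Assumption~\ref{as:deg}, the indicator of $N_j$ has mean at most $\frac12$ and energy at most $W$. Thus~\eqref{eq:dual} gives $f_j\ge d_j/(2\sqrt W)$, and the other two claims follow.
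\end{proof}

\begin{lemma}\label{lem:band}
For a light cluster $C$ at level $k$, write $n_C=q^{k-1}$. There are numbers $r_C>0$, one for each light cluster, such that:
\begin{enumerate}
\item[(a)] $n_C^2/\sqrt{r_C}\le16\sum_{i\in C^+}f_i$ and $n_C^2/r_C\le\sum_{i\in C^+}d_i$;
\item[(b)] $r_C\le4\theta_j$ for all $j\in C$, and $|C|r_C\le4/\lambda_2$;
\item[(c)] the sum of $(|C|/N)^2r_C$ over the light clusters of any one group is at most $\min_i\theta_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $C$ and write $n=n_C$. Let $Y_t$ and $U_t$ be the sets of nodes at distance exactly $t$ and at most $t$ from $C$. We use only $t\le2n+3\le5n$, so $U_t\subseteq C^+$ and $|U_t|\le N/2$. Let $W_t>0$ be the total weight between $Y_t$ and $Y_{t+1}$, and set
\[
F_t=\sum_{i\in Y_t}f_i,\qquad Z_t=\sum_{i\in Y_t}d_i,\qquad\mu_t=\sum_{i\in Y_t}a_i .
\]
For $t\ge1$, the nonnegative vector $\mu_t$ has total mass $Z_t$. It has mass $W_{t-1}$ on $Y_{t-1}$, mass $W_t$ on $Y_{t+1}$, and the rest on $Y_t$. The triangle inequality gives $\|\mu_t\|_w\le F_t$.

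\emph{One cut.} We claim that for $1\le t\le2n+1$,
\begin{equation}\label{eq:cut}
\sqrt{W_t}\le2F_{t+1}+4F_{t+2}.
\end{equation}
If $W_{t+1}\le Z_{t+1}/4$, apply~\eqref{eq:dual} to $\mu_{t+1}$ and the indicator of $U_{t+1}$. This gives
\[
F_{t+1}\ge\frac{Z_{t+1}-W_{t+1}-Z_{t+1}/2}{\sqrt{W_{t+1}}}\ge\frac{\sqrt{Z_{t+1}}}2\ge\frac{\sqrt{W_t}}2 .
\]
Otherwise $Z_{t+2}\ge W_{t+1}>Z_{t+1}/4$. Apply~\eqref{eq:dual} to $\mu_{t+1}$ and to $\mu_{t+2}$ with the indicator of $U_t$, whose mean we denote by $\pi$. This gives
\[
F_{t+1}\sqrt{W_t}\ge W_t-\pi Z_{t+1},\qquad F_{t+2}\sqrt{W_t}\ge\pi Z_{t+2}\ge\pi Z_{t+1}/4 .
\]
Adding the first inequality to four times the second proves~\eqref{eq:cut}.

\emph{One band.} Let $\{t_0,\dots,t_1\}$ be either the inner band $\{1,\dots,n\}$ or the outer band $\{n+2,\dots,2n+1\}$. Put $\rho_t=\sum_{t'=t}^{t_1}1/W_{t'}$, with $\rho_{t_1+1}=0$. For $t$ in the band, let $\phi^t$ equal $1$ on $U_t$, equal $\rho_{t'}/\rho_t$ on $Y_{t'}$ for $t<t'\le t_1$, and vanish elsewhere. It has energy $1/\rho_t$ and mean at most $\frac12$.

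For $t<t_1$, the function $\phi^{t+1}$ equals $1$ on the support of $\mu_t$, so $F_t\ge\frac12W_t\sqrt{\rho_{t+1}}$. This also holds trivially for $t=t_1$. With~\eqref{eq:cut}, we obtain
\[
W_t\sqrt{\rho_t}\le\sqrt{W_t}+W_t\sqrt{\rho_{t+1}}\le2F_t+2F_{t+1}+4F_{t+2}.
\]
Summing over the band gives
\[
\sum_tW_t\sqrt{\rho_t}\le8\sum_{i\in C^+}f_i,\qquad\text{while}\qquad
\sum_t\frac1{W_t\sqrt{\rho_t}}=\sum_t\frac{\rho_t-\rho_{t+1}}{\sqrt{\rho_t}}\le2\sqrt{\rho_{t_0}} .
\]
By Cauchy--Schwarz, $n^2\le16\sqrt{\rho_{t_0}}\sum_{i\in C^+}f_i$. Similarly, $n^2\le\rho_{t_0}\sum_tW_t\le\rho_{t_0}\sum_{i\in C^+}d_i$. Let $r_C$ be the smaller of the values $\rho_{t_0}$ for the two bands. Then (a) holds.

\emph{Two bands.} Let $\phi_C^{\rm in}$ and $\phi_C^{\rm out}$ be the functions $\phi^{t_0}$ for the two bands. Each has energy at most $1/r_C$. The first equals $1$ on $C$ and on all neighbors of $C$, and its mean is at most $\frac12$. Thus~\eqref{eq:dual} gives $f_j\ge\frac12d_j\sqrt{r_C}$ for $j\in C$. Also $\|\Pi\phi_C^{\rm in}\|_2^2\ge|C|/4$, so $\lambda_2|C|/4\le1/r_C$. This proves (b).

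For (c), fix a node $i$. Let $\psi_C=\phi_C^{\rm in}$ if $i$ is at distance at least $n_C+2$ from $C$, and let $\psi_C=\one-\phi_C^{\rm out}$ otherwise. In both cases $\psi_C$ is nonnegative and vanishes on $N_i$. Its mean is at least $|C|/N$, because it equals $1$ either on $C$ or outside $C^+$. It varies only along edges with both ends in $C^+$, and the sets $C^+$ in one group are disjoint. Let $X$ be the sum in (c). Then $\sum_C(|C|r_C/N)\psi_C$, summed over the same clusters, vanishes on $N_i$, has mean at least $X$, and has energy at most $X$. By~\eqref{eq:dual}, $f_i\ge d_i\sqrt X$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
The paths $P_{C'}$ with $C'\ge C$ join $z_C$ to $o$, so $w(g)$ connects $V$. Let $\phi$ have energy $1$ for $w(g)$, and let $\omega_C$ be the difference between its largest and smallest values on $P_C$. Since $P_C$ has at most $\ell_C$ edges, Cauchy--Schwarz along each path gives
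\begin{equation}\label{eq:energy}
\sum_Cg_C\omega_C^2+\sum_S\frac{g_S}{|S|}\sum_{j\in S}(\phi_j-\phi_{z_S})^2\le1 .
\end{equation}
For a node $i$ on $P_C$, Cauchy--Schwarz and~\eqref{eq:energy} give $|\phi_i-\phi_o|\le\sum_{C'\ge C}\omega_{C'}\le\sqrt{R_C}$. In the same way,
\[
|\bar\phi-\phi_o|\le\frac1N\sum_S\sum_{j\in S}|\phi_j-\phi_{z_S}|+\sum_C\frac{|C|}N\omega_C\le\sqrt{2R_o}.
\]
For $j\in S$ we have $|\phi_j-\phi_{z_S}|\le\sqrt{|S|/g_S}$, and the average of $\phi$ over $S$ is within $g_S^{-1/2}\le\sqrt{R_S}$ of $\phi_{z_S}$. Writing $u_S=|S|^{-1}\sum_{j\in S}u_j$, we conclude from~\eqref{eq:dual} that
\begin{gather*}
\|u_i\|_w\le\sqrt{3(R_C+R_o)}\quad(i\in P_C),\qquad\|u_S\|_w\le(1+\sqrt3)\sqrt{R_S+R_o},\\
\|u_j\|_w^2\le4\big(|S|/g_S+R_S+R_o\big)\quad(j\in S).
\end{gather*}
The last inequality gives $T\le\hat T$.

To bound $F$, apply the triangle inequality to the contributions to each $a_i$. The path $P_C$ adds at most $2\sqrt3\,\ell_C^2g_C\sqrt{R_C+R_o}$ to $F$. The edges between a star $S$ and its center add at most $g_S\|u_{z_S}\|_w$ at the members of $S$ and $g_S\|u_S\|_w$ at the center. Since $2\sqrt3\,\ell_S^2+1+2\sqrt3\le4\ell_S^2$, we get $F\le\hat F$. Adding up the weights gives $W\le\hat W$.

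Each $|\phi_j-\phi_o|$ is bounded by a sum of at most $\Lambda+1$ terms, one for the edge $(j,z_S)$ and one for each cell containing $j$. Hence, by~\eqref{eq:energy},
\[
\|\Pi\phi\|_2^2\le\sum_j(\phi_j-\phi_o)^2\le(\Lambda+1)\Big(\sum_S\sum_{j\in S}(\phi_j-\phi_{z_S})^2+\sum_C|C|\omega_C^2\Big)\le\frac1{\hat\lambda}.
\]
Thus $\lambda_2\ge\hat\lambda$. Finally, Lemma~\ref{lem:alloc} gives~\eqref{eq:new}.\hfill$\qed$

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
We derive conductances from $w$ and rescale them at the end. All implied constants are absolute.

\emph{Step 1: A common floor.} Let $\eta=\min\{\min_i\theta_i,\,4/(N\lambda_2)\}$. Let $i_0$ minimize $\theta_i$, and put $Q=N_{i_0}$. Then
\begin{equation}\label{eq:floor}
\eta\ge\frac1{4W},\qquad2W\sqrt\eta\le F,\qquad\sum_{j\notin Q}\frac1{d_j}\le2N^2\eta .
\end{equation}
The first inequality follows from Lemma~\ref{lem:node} and~\eqref{eq:eig}, and the second from $f_i\ge d_i\sqrt\eta$. For the third, $a_{i_0}$ vanishes outside $Q$ and has mean $d_{i_0}/N$, so~\eqref{eq:diag} bounds the sum by $2N^2\theta_{i_0}$. By~\eqref{eq:eig}, the sum is also at most $2N/\lambda_2$.

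\emph{Step 2: Clusters.} For every part $C$ of the hierarchy, let $\xi_C$ be the maximum of $\eta$ and of all $r_{C'}$ with $C'\ge C$ a light cluster. Let $C(j)$ be the level-$1$ cluster containing $j$, and write $\xi_j=\xi_{C(j)}$. This is also $\xi_S$ for the star $S$ containing $j$. We have
\begin{equation}\label{eq:xi}
\xi_j\le4\theta_j,\qquad|C|\xi_C\le\frac4{\lambda_2},\qquad\sum_{C\in\cP_k}\frac{|C|^2}{N^2}\xi_C=O(\Lambda^2)\eta\quad\text{for each }k .
\end{equation}
The first two inequalities follow from Lemma~\ref{lem:band}(b). For the third, replace each maximum by a sum. The squared sizes of disjoint subsets of $C'$ add up to at most $|C'|^2$, so the result is at most $\eta+\sum_{C'\text{ light}}(|C'|/N)^2r_{C'}$. Each of the $O(\Lambda^2)$ groups contributes at most $\min_i\theta_i$ by Lemma~\ref{lem:band}(c), and at most $4/(N\lambda_2)$ by Lemma~\ref{lem:band}(b). It therefore contributes at most $\eta$.

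For each light cluster, set $g_C=1/\xi_C$. The values $\xi$ do not increase toward the root, so $R_C\le\Lambda\xi_C$. We also have $\xi_C\ge r_C$ and $\ell_C=4q^2n_C$. Summing Lemma~\ref{lem:band}(a) within each group and then over groups gives
\begin{equation}\label{eq:clusters}
\sum_{C\text{ light}}\ell_C^2g_C=O(\Lambda^6)W,\qquad\sum_{C\text{ light}}\ell_C^2g_C\sqrt{R_C}=O(\Lambda^{13/2})F .
\end{equation}

\emph{Step 3: Stars.} Set $d_j'=d_j$ for $j\notin Q$, and $d_j'=d_j+1/(\Lambda|C(j)|\xi_j)$ for $j\in Q$. Any two nodes of $Q$ are within distance $2$, so $Q$ meets at most $\Lambda+1\le2\Lambda$ clusters at level $1$. From~\eqref{eq:floor}, \eqref{eq:xi} and $F\ge\sqrt W$, we get
\begin{equation}\label{eq:dprime}
\begin{gathered}
\sum_jd_j'\le2W+\frac2\eta\le10W,\qquad\sum_jd_j'\sqrt{\xi_j}\le2F+\frac2{\sqrt\eta}\le6F,\\
\sum_j\frac1{d_j'}\le2N^2\eta+\Lambda\sum_{C\in\cP_1}|C|^2\xi_C=O(\Lambda^3)N^2\eta .
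\end{gathered}
\end{equation}
We also claim that
\begin{equation}\label{eq:stars}
\sum_j\sqrt{d_j'/m_j}=O(\Lambda)F .
\end{equation}
By Cauchy--Schwarz and Lemma~\ref{lem:hier}(a), the terms with $j\in Q$ add up to at most $\sqrt{10WH}\le\sqrt{10H}\,F$. For the other terms, fix $i$, and let $\phi_j=(d_jm_j)^{-1/2}$ on $N_i\setminus Q$ and $\phi_j=0$ elsewhere. The energy of $\phi$ is at most $2H$. By Cauchy--Schwarz and~\eqref{eq:floor}, its mean is at most $\sqrt{2H\eta}$. Hence~\eqref{eq:dual} gives
\[
\sum_{j\notin Q}\frac{w_{ij}}{\sqrt{d_jm_j}}=a_i^T\phi\le\sqrt{2H}\,(f_i+d_i\sqrt\eta)\le2\sqrt{2H}\,f_i .
\]
Summing over $i$ gives $\sum_{j\notin Q}\sqrt{d_j/m_j}\le2\sqrt{2H}\,F$, which proves~\eqref{eq:stars}.

For each star, set $g_S=\big(\sum_{j\in S}\sqrt{d_j'}\big)^2/|S|$. By this definition and the inequalities between power means,
\begin{equation}\label{eq:means}
\sqrt{g_S}=\sum_{j\in S}\sqrt{\frac{d_j'}{m_j}},\qquad g_S\le\sum_{j\in S}d_j',\qquad\frac{|S|^2}{g_S}\le\sum_{j\in S}\frac1{d_j'},\qquad\frac{g_S}{|S|}\ge\min_jd_j\ge\frac{\lambda_2}2 .
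\end{equation}
We have $\ell_S=4q$ and $R_S\le1/g_S+\Lambda\xi_S$. Thus \eqref{eq:dprime}--\eqref{eq:means} give
\begin{equation}\label{eq:starsum}
\sum_S\ell_S^2g_S=O(\Lambda^2)W,\qquad
\sum_S\ell_S^2g_S\sqrt{R_S}\le16q^2\sum_S\big(\sqrt{g_S}+g_S\sqrt{\Lambda\xi_S}\big)=O(\Lambda^3)F .
\end{equation}

\emph{Step 4: The four estimates.} By~\eqref{eq:clusters} and~\eqref{eq:starsum}, $\hat W=O(\Lambda^6)W$. By~\eqref{eq:xi} and~\eqref{eq:means}, $\hat\lambda\ge\lambda_2/(4\Lambda+4)$. Summing~\eqref{eq:xi} over levels, and using~\eqref{eq:dprime} and~\eqref{eq:means} for the stars, gives $R_o=O(\Lambda^3)\eta$. Therefore, by~\eqref{eq:floor},
\[
\hat F\le4\sum_C\ell_C^2g_C\sqrt{R_C}+2\hat W\sqrt{R_o}=O(\Lambda^{15/2})F .
\]
For $j\in S$, Lemma~\ref{lem:node} and~\eqref{eq:xi} give $R_S+R_o\le|S|/g_S+O(\Lambda^3)\|u_j\|_w^2$. Moreover, Lemma~\ref{lem:hier}(a) and~\eqref{eq:means} give
\[
\sum_S\sum_{j\in S}s_j^2\frac{|S|}{g_S}\le2\sum_j\frac{\hat s_j^2}{d_j}\le2\sum_j\frac{s_j^2}{d_j}+\frac{2\max_is_i^2}{N^2}\sum_j\frac1{d_j}\le8T .
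\]
The last step uses $1/d_j\le2\|u_j\|_w^2$ from Lemma~\ref{lem:node}, and $N^{-2}\sum_j1/d_j\le2\|u_i\|_w^2$ for every $i$, which follows from~\eqref{eq:diag}. Hence $\hat T=O(\Lambda^3)T$.

\emph{Step 5: Rescaling.} Multiplying $g$ by $t$ multiplies $\hat W$, $\hat F^2$ and $\hat\lambda$ by $t$, and divides $\hat T$ by $t$. Taking $t$ to be a small constant times $\Lambda^{-6}$ gives
\[
\hat W\le W,\qquad\hat F^2=O(\Lambda^9)F^2,\qquad\hat T=O(\Lambda^9)T,\qquad\hat\lambda=\Omega(\Lambda^{-7})\lambda_2 .
\]
This proves the first assertion. Applying it to any feasible design, and comparing~\eqref{eq:new} with the lower bound in Lemma~\ref{lem:alloc}, gives~\eqref{eq:tight}.\hfill$\qed$

\section{Proof of Theorem~\ref{thm:geo}}\label{app:geo}
Here $\lesssim$ hides factors $(D\Lambda)^{O(1)}$. Let $\hat M(a,p)=\sum_C\ell_C^a|C|^p$, summed over cells, and define $\hat M_1,\hat M_2,\hat M_3$ using the same three pairs $(a,p)$ as before.

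\emph{Step 1: Cells and balls.} We first show that $M\lesssim\hat M$. There are at least $N/D$ stars, so $\hat M\ge N/D$. This accounts for all nodes $j$ whose maximizing radius $r$ is at most $3q$. For any other $j$, take $k$ with $3q^k<r\le3q^{k+1}$, so that $1\le k<\Lambda$. Let $C\in\cP_k$ contain $j$. All of $C^+$ is within distance $3q^k<r\le h_j$ of $j$. Hence $C$ is light and $|C|\le\vol_j(r)$, so the term of $j$ is at most $\ell_C^a|C|^{p-1}$. These bounds add up to at most $\hat M$.

Conversely, $M\ge N/(D+1)$, which accounts for the cells at levels $0$ and $1$. Let $C$ be light at level $k\ge2$, put $r=q^{k-2}$, and let $U_t$ be the set of nodes within distance $t$ of $C$. Since $U_{\Lambda r}\subseteq C^+$, some integer $0\le t<\Lambda$ has $|U_{(t+1)r}|\le2|U_{tr}|$. Every $j\in U_{tr}$ then has $r\le h_j$ and $\vol_j(r)\le2|U_{tr}|$. The terms of $M$ indexed by $C^+$ therefore add up to at least $r^a|C|^p/2$. Each node lies in $O(\Lambda^2)$ sets $C^+$, and $\ell_C=4q^3r$, so $\hat M\lesssim M$.

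\emph{Step 2: Lower bound.} Given a feasible design, take $g$ from Theorem~\ref{thm:converse}. Since $R_C\ge1/g_C$ and $\sum_S|S|R_S=\sum_C|C|/g_C$, we have
\[
\sum_C\ell_C^2\sqrt{g_C}\lesssim F,\qquad s^2\sum_C\frac{|C|}{g_C}\lesssim T,\qquad\sum_C\ell_C^2g_C\le B,\qquad y|C|\lesssim g_C .
\]
H\"older's inequality gives $s^2\hat M_1^3\lesssim F^2T$ and $s^2\hat M_2^2\lesssim BT$. The first and last inequalities give $y\hat M_3^2\lesssim F^2$. The bracket in the lower bound of Lemma~\ref{lem:alloc} is at least each of $2c_-F\sqrt{T/\cE}$, $T/\gamma$ and $\gamma c_-^2F^2/\cE$. Thus $e_{\rm geo}\lesssim e_{ss}$.

\emph{Step 3: Upper bound.} Define
\[
\nu=\frac{\gamma c_-\hat M_1^{3/2}}{s\sqrt{\cE}}+\frac{4\hat M_2^2}B,\qquad
\beta_C=\frac{\nu\ell_C^{4/3}}{\hat M_1|C|^{2/3}}+\frac{\nu\ell_C}{\hat M_2|C|^{1/2}},\qquad
\frac1{g_C'}=\frac\nu N+\sum_{C'\ge C}\beta_{C'} .
\]
Then $\sum_C|C|\beta_C=2\nu$, so $\sum_C|C|/g_C'\le3\Lambda\nu$. For $g'$ we thus have $R_C\le\Lambda/g_C'$ and $R_o\le3\Lambda\nu/N\le3\Lambda/g_C'$. Using $g_C'\le1/\beta_C$ and $|S|\le D$, we obtain
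\[
\hat W(g')\le2\hat M_2^2/\nu\le B/2,\qquad\hat F(g')^2\lesssim\hat M_1^3/\nu,\qquad\hat T(g')\lesssim s^2\nu .
\]
If $y=0$, take $g=g'$. Otherwise take $g=g'+g''$, where $g_C''=(\Lambda+1)y|C|/(2\alpha)$. Theorem~\ref{thm:converse}, applied to a feasible design, gives conductances that are at least $2g''$ and have $\hat W\le B$. Hence $\hat W(g'')\le B/2$. For $g''$, both $R_C$ and $R_o$ are at most $\Lambda/g_C''$, so $\hat F(g'')^2\lesssim y\hat M_3^2$.

Increasing conductances decreases $R_C$ and $R_o$. Therefore $\hat F(g)\le\hat F(g')+\hat F(g'')$ and $\hat T(g)\le\hat T(g')$, while $\hat W(g)\le B$ and $\hat\lambda(g)\ge y/(2\alpha)$. Since $\cE'=\cE$, Theorem~\ref{thm:upper} gives a nearly feasible design with
\[
e_{ss}\lesssim\frac{d\chi^2}N\Big(\frac{\gamma c_-^2}{\cE}\Big(\frac{\hat M_1^3}\nu+y\hat M_3^2\Big)+\frac{s^2\nu}\gamma\Big)\lesssim\chi^2e_{\rm geo},
\]
by the choice of $\nu$ and Step~1.\hfill$\qed$

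\end{document}
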